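# Minimax quadratic errors of density estimators on transformed Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Gaussian field on $\mathbb Z^N$, with $d$ independent and identically distributed coordinates and an absolutely summable correlation, is observed at $n$ sites through an unknown change of variables. This transformation has known Hölder smoothness and is affine outside a known cube. For every such correlation, we determine the exact order of the minimax mean integrated squared error for the marginal density. It depends on the small eigenvalues of the correlation matrix, and it can be polynomially smaller than for independent data. It is attained without knowing the correlation, provided this satisfies a known, sufficiently fast polynomial decay bound. For one real moving average we also remove the condition outside the cube. A twice differentiable marginal density then has minimax error of order $n^{-1}$, whereas the usual kernel estimator has its i.i.d. error, of order $n^{-4/5}$.

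*Key words:* Density estimation, Random field, Minimax rate, Gaussian copula, Adaptation.
*MSC:* 62G07, 62C20, 62M40

## 1 Introduction

Kernel density estimators are largely insensitive to weak spatial dependence. Tran (1990) and El Machkouri (2014) showed this for their limit law. Biau (2002), extending Bosq (1995), showed it for their quadratic errors, under conditions that involve only two sites at a time. Johannes and Subba Rao (2007) treat slower mixing for time series. Errors of the i.i.d. order are called optimal because they cannot be improved for independent data, and hence over any class of fields containing the independent ones. Adaptive results such as those of Lerasle (2009) use the same benchmark. This leaves open whether the i.i.d. rate is the best possible *for the dependence structure actually observed*. We answer that question for transformed Gaussian fields. They contain the examples of Biau (2002) and are a standard model in geostatistics (Chilès and Delfiner (2012), Bücher and Klein (2026)).

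To be specific, let $\mathcal I_{\mathbf n}=\{\mathbf i\in\mathbb Z^N:1\le i_k\le n_k\}$ and $n=n_1\cdots n_N$, and let $\|\mathbf i\|$ be the maximum norm. The latent field satisfies the following assumption.

**(A1)** The $d$ coordinates of $(Z_{\mathbf i})$ are independent stationary centered Gaussian fields with unit variance and correlation $\rho$. For some $\rho_0<1$ and some integer $q\geq1$,
$$\sup_{\mathbf i\ne0}|\rho(\mathbf i)|\le\rho_0,\qquad \sum_{\|\mathbf i\|\ge q/2}|\rho(\mathbf i)|\le\frac{1-\rho_0}2 .$$

Every absolutely summable correlation satisfies these inequalities for some $\rho_0$ and $q$. We observe $X_{\mathbf i}=T(Z_{\mathbf i})$ on $\mathcal I_{\mathbf n}$, where $T$ is an unknown diffeomorphism. The loss for the density $f$ of $X_{\mathbf i}$ is the *mean integrated squared error* (MISE).

The matrix $\Sigma=(\rho(\mathbf i-\mathbf j))_{\mathbf i,\mathbf j\in\mathcal I_{\mathbf n}}$ is positive definite, with eigenvalues $\lambda_1,\dots,\lambda_n$. Given $s>0$, let $h_n$ be the positive root of
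$$h^d\big\{nh^{2s}+\mathcal N(h^{2s+2})\big\}=1,\qquad\text{where}\quad \mathcal N(t)=\sum_{j=1}^n\frac t{t+\lambda_j}.\tag{1}$$
We prove that if $T^{-1}$ has smoothness $s+1$ and is affine outside a known cube, then the minimax MISE is of order $h_n^{2s}+1/n$. Without the term $\mathcal N$, equation (1) is the usual balance between bias and variance. The new term is large when the field has almost no variance in many directions, a property that mixing rates do not detect.

Faster rates than the kernel rate are known for invertible linear processes and related time series (Schick and Wefelmeyer (2007), Truquet (2016)). There the marginal density is an integral functional of an innovation density, which is estimated from residuals. Here it need not be a convolution, and the gain comes from *non*-invertibility: a wrong transformation puts energy into directions where $Z$ has almost none. This principle is used in signal processing to correct distorted band-limited signals (Doğançay (2005), Kimura and Yamao (2019)). We know of no earlier minimax theory for it.

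Section 2 contains the probability inequalities, and Section 3 the minimax theorem with examples. Section 4 treats a moving average with no parametric tail model. All proofs are in Section 5.

## 2 Inequalities

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for norms of functions on $\mathbb R^d$, and $\|\cdot\|_{L^p}$ for norms of random variables. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|y|_W^2=y^\top Wy$. The positive constants $c,C$ depend only on $N$, $d$ and the constants in the assumptions.

For $g(Z_0)$ square integrable, let $v_k$ be the variance of its Hermite component of degree $k$. Mehler's formula gives
$$\operatorname{Cov}\big((g(Z_{\mathbf i}))_{\mathbf i}\big)=\sum_{k\ge1}v_k\,\Sigma^{\circ k}\preceq C\operatorname{Var}g(Z_0)\,I,\tag{2}$$
where $\Sigma^{\circ k}$ is the entrywise power.

**Lemma 1** *Let $V=V'+\sigma\xi$, where $0<\sigma<1$, $V'$ and $\xi$ are independent centered Gaussian vectors, $\xi$ is standard and $\operatorname{Cov}V\preceq2I$. If $F$ takes values in a separable Banach space and $F(V)\in L^p$, $p\ge1$, then*
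$$\|F(V)-\mathbf EF(V)\|_{L^p}\le\frac8\sigma\,\|F(V)-\mathbf E(F(V)\mid V')\|_{L^p}.$$

Now let $\mathcal F$ be a set of continuous real functions on $\mathbb R^d$ which contains $0$ and is compact for $\|\cdot\|_\infty$. Assume that every $g\in\mathcal F$ vanishes outside a fixed ball $\mathbb B$ and satisfies $\|g\|_2\le\tau$. Let $\mathcal H(\varepsilon)$ be the logarithm of the covering number of $\mathcal F$ for $\|\cdot\|_\infty$. For an integer $p\ge2$, put
$$\gamma=\int_0^\infty\sqrt{\mathcal H(\varepsilon)}\,\mathrm d\varepsilon+\sqrt p\,\Big(\tau+\sup_{\mathcal F}\|g\|_\infty\Big),\qquad [\![Y_g]\!]=\Big\|\sup_{g\in\mathcal F}|Y_g|\Big\|_{L^p}.$$
A family of random vectors $(U_g)$ is called *subgaussian* if $g\mapsto U_g$ is linear and continuous on the span of $\mathcal F$, and $\mathbf E\exp\langle y,U_g\rangle\le\exp(C\|g\|_\infty^2|y|^2)$ for all $y$ and $g$.

**Lemma 2** *If $(U_g)$ and $(U'_g)$ are independent subgaussian families, then*

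(i) $[\![\langle y,U_g\rangle]\!]\le C\gamma|y|$ *for every fixed $y$;*

(ii) $[\![\langle U_g,U'_g\rangle]\!]\le C\gamma\,([\![U_g]\!]+[\![U'_g]\!])$.

Lemma 2 is the chaining argument of Krahmer, Mendelson and Rauhut (2014), in the form needed here.

Fix a unit vector $\nu\in\mathbb R^d$ and put $\zeta=(\langle\nu,Z_{\mathbf i}\rangle)_{\mathbf i\in\mathcal I_{\mathbf n}}$. With $g_0=\mathbf Eg(Z_{\mathbf i})$ and $g_1=\mathbf E\zeta_{\mathbf i}g(Z_{\mathbf i})$, define
$$g^\perp=\big(g(Z_{\mathbf i})-g_0-g_1\zeta_{\mathbf i}\big)_{\mathbf i\in\mathcal I_{\mathbf n}}.$$
The next result says that $g^\perp$ behaves like white noise, however degenerate $\Sigma$ is.

**Proposition 3** *Assume* **(A1)**. *Let $0\preceq W\preceq I$ and $m=\operatorname{tr}W$. With probability at least $1-Ce^{-p}$, we have $|\zeta|_W^2\le C(m+p)$ and, for all $g\in\mathcal F$,*
$$cm\|g\|_2^2-C\gamma(\sqrt m\,\tau+\gamma)\le|g^\perp|_W^2\le C(m\tau^2+\gamma^2),\tag{3}$$
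$$|\langle W\zeta,g^\perp\rangle|\le C\gamma\,|W\zeta|.\tag{4}$$

## 3 Optimal rate for a general correlation

Fix $s>0$ and $L\ge2$. Let $C^{s+1}$ be the Hölder space, with continuous derivatives of order $s+1$ when $s$ is an integer.

**(A2)** $X_{\mathbf i}+u(X_{\mathbf i})=\mu+\Gamma^{1/2}Z_{\mathbf i}$, where $|\mu|\le L$ and $L^{-1}I\preceq\Gamma\preceq LI$. The map $u:\mathbb R^d\to\mathbb R^d$ vanishes outside $[-L,L]^d$ and satisfies $\|u\|_{C^{s+1}}\le L$ and $\det(I+\nabla u)\ge1/L$.

Let $\Theta$ be the set of such $(\mu,\Gamma,u)$. The map $x\mapsto x+u(x)$ is a diffeomorphism by Hadamard's theorem, and
$$f(x)=\varphi_{\mu,\Gamma}(x+u(x))\det(I+\nabla u(x)),\tag{5}$$
where $\varphi_{\mu,\Gamma}$ is the normal density. When $d=1$, every positive $C^s$ density that is normal outside a bounded interval has this form for some $L$.

If $s=2$ and $\sum_kk^{N-1}\sup_{\|\mathbf i\|\ge k}|\rho(\mathbf i)|<\infty$, then $(X_{\mathbf i})$ satisfies the hypotheses of Theorem 7 of Biau (2002). Indeed, the pair densities have a uniform Gaussian envelope, and Pinsker's inequality bounds the two-site $\beta$-coefficients by $C|\rho|$. The kernel estimator then has exactly its i.i.d. asymptotic error.

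For an unknown correlation we use one more assumption.

**(A3)** The correlations in the class $\mathcal C$ satisfy **(A1)** with the same $\rho_0$ and $q$. For $t\le1$, the class contains a $t$-net for the $\ell^1$ norm with at most $\exp(C_*t^{-\chi})$ elements, where $\chi=d^2/\{(2s+2)(2s+2+d)\}$.

Truncation and rounding show that **(A3)** holds for the class of *all* correlations with $|\rho(\mathbf i)|\le\min(\rho_0,R\|\mathbf i\|^{-r})$ for $\mathbf i\ne0$, as soon as $r>N(1+1/\chi)$. Its entropy is $O(t^{-N/(r-N)}\log(1/t))$ as $t\to0$.

The minimax risk for the correlation $\rho$ is
$$\mathcal R_n(\rho)=\inf_{\hat f}\sup_\Theta\mathbf E\int_{\mathbb R^d}(\hat f(x)-f(x))^2\,\mathrm dx,$$
where $\hat f$ may depend on $\rho$.

**Theorem 4** (i) *Under* **(A1)** *and* **(A2)**, *for all $n\geq C$,*
$$c\Big(h_n^{2s}+\frac1n\Big)\le\mathcal R_n(\rho)\le C\Big(h_n^{2s}+\frac1n\Big).$$

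(ii) *If $\mathcal C$ satisfies* **(A3)**, *there is an estimator depending only on $s$, $L$ and $\mathcal C$ whose maximal MISE over $\Theta$ is at most $C\mathcal R_n(\rho)$, for every $\rho\in\mathcal C$ and all $n\geq C$.*

The shape of $\mathcal I_{\mathbf n}$ enters only through (1), and the proof applies to any finite set of sites. Let $\hat\rho(\omega)=\sum_{\mathbf j}\rho(\mathbf j)e^{\mathrm i\langle\omega,\mathbf j\rangle}$ be the spectral density on $[-\pi,\pi]^N$.

**Corollary 5** *Under* **(A1)** *and* **(A2)**, *the i.i.d. rate $n^{-2s/(2s+d)}$ is minimax along a sequence of regions with $n\to\infty$ if and only if*
$$\mathcal N\big(n^{-(2s+2)/(2s+d)}\big)=O\big(n^{d/(2s+d)}\big).$$
*This holds whenever $\hat\rho^{-s/(s+1)}$ is integrable.*

**Example 6** *Assume* **(A1)** *and* **(A2)**, *and let $\mathcal I_{\mathbf n}$ be a cube.*

(a) *Let $Z_{\mathbf i}=(\epsilon_{\mathbf i}+\epsilon_{\mathbf i+(1,0,\dots,0)})/\sqrt2$, with $\epsilon$ a standard Gaussian white noise, and let $s=2$. If $N=1$, then $\mathcal R_n\asymp n^{-4/(d+3)}$. If $d=1$, then $\mathcal R_n$ is of order $n^{-1}$ for $N=1$, $n^{-6/7}$ for $N=2$, and $n^{-4/5}$ for $N\ge3$.*

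(b) *If $\hat\rho(\omega)\asymp|\omega|^{2\beta}$ with $\beta>0$, then*
$$\mathcal R_n\asymp n^{-2s/(d+\min\{2s,\,N(s+1)/\beta\})}+n^{-1}.$$

(c) *If $\hat\rho$ vanishes on a nonempty open set, then $\mathcal R_n\asymp n^{-2s/d}+n^{-1}$.*

## 4 Optimal rate without a tail model

Under **(A2)** the tails of $f$ are exactly normal. We do not know whether this restriction can be removed for every correlation. The next result shows that it is not the cause of the gain.

Let $N=d=1$, and let $\mathcal G$ be the set of $G\in C^3(\mathbb R)$ with $|G(0)|\le L$, $G'\ge1/L$ and $\|G^{(k)}\|_\infty\le L$ for $k=1,2,3$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 7** *Suppose that $G(X_i)=(\epsilon_i+\epsilon_{i+1})/\sqrt2$ for $1\le i\le n$, with $\epsilon_i$ independent standard normal, so that $f=\varphi(G)G'$. Then, as $n\to\infty$,*
$$\inf_{\hat f}\sup_{G\in\mathcal G}\mathbf E\int_{\mathbb R}(\hat f(x)-f(x))^2\,\mathrm dx\asymp\frac1n .$$

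This sequence is 1-dependent and satisfies the hypotheses of Theorem 7 of Biau (2002). For independent observations with the same marginal densities, the minimax MISE is of order $n^{-4/5}$.

## 5 Proofs

Sites are now written $i,j$, and $n$ is assumed large. We use standard facts on wavelets, Gaussian concentration, symmetrization and Vapnik–Chervonenkis classes, as found in Giné and Nickl (2016).

### 5.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1** We rotate $V$ to an independent copy in small steps, as in Pisier (1986) and Kindler, Kirshner and O'Donnell (2018).

Let $\Sigma_0=\operatorname{Cov}V$ and $\Delta=\|F(V)-\mathbf E(F(V)\mid V')\|_{L^p}$. Call a centered Gaussian pair $(V_1,V_2)$ *linked* if both covariances equal $\Sigma_0$ and the cross-covariance is $\Sigma_0-\sigma^2I$. Such a pair has the law of $(V'+\sigma\xi_1,V'+\sigma\xi_2)$, with $\xi_1,\xi_2$ independent. Hence $\|F(V_1)-F(V_2)\|_{L^p}\le2\Delta$.

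Put $K=\lceil1/\sigma\rceil$, $\beta=\pi/(4K)$ and $M=(I-\sigma^2\Sigma_0^{-1})/\cos\beta$. Since $\cos\beta\ge1-\sigma^2/2$, we have $0\preceq M\preceq I$. Take independent copies $V^*,V^{**}$ of $V$ and set $V_\alpha=V\cos\alpha+V^*\sin\alpha$. The vector $MV_\alpha+(I-M^2)^{1/2}V^{**}$ is linked with both $V_{\alpha-\beta}$ and $V_{\alpha+\beta}$. After $K$ steps of angle $2\beta$ we obtain $\|F(V)-F(V^*)\|_{L^p}\le4K\Delta$. Jensen's inequality completes the proof.

**Proof of Lemma 2** Let $\mathcal F_0=\{0\}$. For $k\ge1$, let $\mathcal F_k\subset\mathcal F$ have at most $\exp(2^kp)$ elements and minimal covering radius. Denote the covering radii by $\varepsilon_k$ and nearest-point maps by $\pi_k$. Then $\sum_{k\ge0}\sqrt{2^kp}\,\varepsilon_k\le C\gamma$. Write
$$\langle U_g,U'_g\rangle=\sum_{k\ge1}\big\{\langle U_{\pi_kg-\pi_{k-1}g},U'_{\pi_kg}\rangle+\langle U_{\pi_{k-1}g},U'_{\pi_kg-\pi_{k-1}g}\rangle\big\}.$$
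Given $U'$, the first term ranges over at most $\exp(2^{k+1}p)$ subgaussian variables of scale $C\varepsilon_{k-1}\sup_g|U'_g|$. Their maximum has conditional $L^p$ norm at most $C\sqrt{2^kp}\,\varepsilon_{k-1}\sup_g|U'_g|$. The second term is symmetric, and summation gives (ii). For (i), replace $U'_g$ by $y$, so that the second term disappears.

### 5.2 Proof of Proposition 3

Put $\mathfrak n(M)=\|M\|_F+\sqrt p\,\|M\|$. We use three known inequalities.

* If $V$ is centered and is a $C$-Lipschitz image of a standard Gaussian vector, the Poincaré and concentration inequalities give
$$\|MV\|_{L^p}\le C\,\mathfrak n(M).\tag{6}$$
* For $\xi$ standard Gaussian, $\|\xi^\top M\xi-\operatorname{tr}M\|_{L^p}\le C\sqrt p\,\mathfrak n(M)$ (Hanson–Wright).
* For independent $\xi_i$, an independent copy $(\xi'_i)$ and Banach-valued kernels, $\|\sum_{i\ne j}h_{ij}(\xi_i,\xi_j)\|_{L^p}\le C\|\sum_{i\ne j}h_{ij}(\xi_i,\xi'_j)\|_{L^p}$ (decoupling; de la Peña and Giné (1999), Theorem 3.1.1).

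*Step 1: two cosets at a time.* Partition the sites by the cosets of $q\mathbb Z^N$, and let $A$ be a union of at most two classes. A site of $A$ has at most one other site of $A$ at distance less than $q/2$. By **(A1)** and Gershgorin's theorem, $\sigma^2I\preceq\Sigma_{AA}\preceq2I$ with $\sigma^2=(1-\rho_0)/2$. We may therefore write $Z_A=Z'+\sigma\xi$ and apply Lemma 1 in the space of continuous functions on $\mathcal F$.

Let $g_A$ have coordinates $g(Z_i)-g_0$ on $A$ and $0$ elsewhere. Put $\bar g=\mathbf E(g_A\mid Z')$ and $\tilde g=g_A-\bar g$. Given $Z'$, the coordinates of $\tilde g$ are independent, centered and bounded by $2\|g\|_\infty$. Thus $(M\tilde g)$ is conditionally subgaussian whenever $\|M\|\le1$. Moreover,
$$\bar g=\int_{\mathbb B}g(y)\,k_y\,\mathrm dy,\qquad (k_y)_i=\mathbf 1_A(i)\{\varphi_{0,\sigma^2I}(y-Z'_i)-\varphi_{0,I}(y)\},$$
and (6) applies to $k_y$. The Cauchy–Schwarz and Minkowski inequalities give, for any random vectors $Y_g$,
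$$[\![\langle\bar g,Y_g\rangle]\!]\le C\tau\sup_{y\in\mathbb B}[\![\langle k_y,Y_g\rangle]\!].\tag{7}$$

*Step 2: quadratic forms.* Let $\Lambda$ be the diagonal part of $W$. Set $E_W=[\![\,|g_A|_W^2-\mathbf E|g_A|_W^2]\!]$ and $G_W=[\![\,|g_A|_W]\!]$, which are finite. By (2), $G_W^2\le Cm\tau^2+E_W$, and by Jensen's inequality $[\![\,|\tilde g|_W]\!]\le2G_W$. Lemma 1 bounds $E_W$ by $C$ times the $[\![\cdot]\!]$-norm of
$$2\langle\bar g,W\tilde g\rangle+\tilde g^\top(W-\Lambda)\tilde g+\sum_iW_{ii}\{\tilde g_i^2-\mathbf E(\tilde g_i^2\mid Z')\}.$$

The first term contributes at most $C\tau\gamma(\sqrt m+\sqrt p)$, by (7), Lemma 2(i) and (6). For the second, decouple given $Z'$ and apply Lemma 2(ii) to $W^{1/2}\tilde g$ and to $\Lambda^{1/2}\tilde g$. This gives $C\gamma(G_W+G_\Lambda)$. For the third, symmetrize with products $\varepsilon_i\varepsilon'_i$ of independent signs. Given $(Z,Z')$, Lemma 2(ii) applies to $\Lambda^{1/2}(\varepsilon_i\tilde g_i)_i$ and $\Lambda^{1/2}(\varepsilon'_i\tilde g_i)_i$, and gives $C\gamma G_\Lambda$.

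The same bounds hold with $\Lambda$ in place of $W$, so
$$E_W+E_\Lambda\le C\gamma\big\{\sqrt m\,\tau+\gamma+(E_W+E_\Lambda)^{1/2}\big\}.$$
Hence $E_W\le C\gamma(\sqrt m\,\tau+\gamma)$. Let $g^\circ=(g(Z_i)-g_0)_i$. By polarization, $|g^\circ|_W^2$ is a fixed linear combination of the $|g_A|_W^2$. Therefore
$$[\![\,|g^\circ|_W^2-\mathbf E|g^\circ|_W^2]\!]\le C\gamma(\sqrt m\,\tau+\gamma).\tag{8}$$

*Step 3: linear and bilinear forms.* We claim that, for every vector $y$ and matrix $M$,
$$[\![\langle y,g^\perp\rangle]\!]\le C\gamma|y|,\qquad [\![\langle M\zeta,g^\perp\rangle]\!]\le C\gamma\,\mathfrak n(M\Sigma^{1/2}).\tag{9}$$
The first bound follows from Lemmas 1 and 2(i) on each class, together with $|g_1|\le C\tau$.

For the second, write $\mathfrak n=\mathfrak n(M\Sigma^{1/2})$. Since $\mathbf E\zeta_jg_i^\perp=\rho(i-j)\mathbf E\zeta_ig_i^\perp=0$, the form is centered. The centered part of $g_1\langle M\zeta,\zeta\rangle$ contributes at most $C\tau\sqrt p\,\mathfrak n$. It remains to treat the centered part of $\langle M\zeta,g_A\rangle$ for one class $A$.

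Write $\zeta=\Pi\zeta_A+\zeta''$, where $\Pi=\Sigma_{\cdot A}\Sigma_{AA}^{-1}$ and $\zeta''$ is independent of $(Z',\xi)$. As $g_A$ is centered, conditioning on $\zeta''$ does not change the mean of the form. So Lemma 1 may be applied given $\zeta''$.

Put $\eta_i=\langle\nu,\xi_i\rangle$, $\bar\zeta=\zeta-\sigma\Pi\eta$ and $B=\sigma M\Pi$. Then $\operatorname{Cov}\bar\zeta\preceq\Sigma$ and $BB^\top\preceq M\Sigma M^\top$, whence $\mathfrak n(B)\le\mathfrak n$. The fluctuation given $(Z',\zeta'')$ is
$$\langle M\bar\zeta,\tilde g\rangle+\langle B\eta,\bar g\rangle+\sum_{i\ne j\in A}B_{ij}\tilde g_i\eta_j+\sum_{i\in A}B_{ii}\{\tilde g_i\eta_i-\mathbf E(\tilde g_i\eta_i\mid Z')\}.$$
Each term contributes at most $C\gamma\mathfrak n$. For the first, use Lemma 2(i) and (6). For the second, use (7) and $\|\langle B\eta,k_y\rangle\|_{L^p}\le C\sqrt p\,\|B^\top k_y\|_{L^p}\le C\sqrt p\,\mathfrak n$. For the third, decouple and argue as for the first. In the fourth, the expressions in braces form a conditionally subgaussian family, and Lemma 2(i) applies with $y=(B_{ii})$. This proves (9).

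*Step 4: proof of (3).* We have $|g^\perp|_W^2=|g^\circ|_W^2-2g_1\langle W\zeta,g^\perp\rangle-g_1^2|\zeta|_W^2$. By (9) and the Hanson–Wright inequality, (8) also holds for $g^\perp$.

Formula (2) gives $\mathbf E|g^\perp|_W^2\le Cm\tau^2$. All the $\Sigma^{\circ k}$ are positive semidefinite, and Gershgorin's theorem gives $\Sigma^{\circ k}\succeq I/2$ for $k\ge k_0$, with a constant $k_0\ge2$. Thus
$$\mathbf E|g^\perp|_W^2\ge\frac m2\inf_{\deg P<k_0}\mathbf E(g-P)^2(Z_0)\ge cm\|g\|_2^2.$$
The last inequality holds because $g$ vanishes outside $\mathbb B$ and, by equivalence of norms, $\mathbf EP^2(Z_0)\le C\,\mathbf E(P^2\mathbf 1_{\mathbb B^c})(Z_0)$. Markov's inequality of order $p$ now gives (3). Applied to (6), it also gives the bound on $|\zeta|_W$.

*Step 5: proof of (4).* Let $s_1\ge s_2\ge\cdots$ be the singular values of $W\Sigma^{1/2}$ and let $k=16p$. Let $P$ project on the first $\min(k,n)$ left singular vectors. The unit sphere of its range has a $1/2$-net with at most $5^{16p}$ points, so (9) gives $[\![Pg^\perp]\!]\le C\gamma$. This bounds $\langle PW\zeta,g^\perp\rangle$ as required.

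If $k<n$, put $v=\sum_j\min(s_j,s_k)^2$. By (9), $[\![\langle(I-P)W\zeta,g^\perp\rangle]\!]\le C\gamma\sqrt v$. For $a_j\ge0$, not all zero, and independent standard normal $\xi_j$, Lemma 1 of Laurent and Massart (2000) states that
$$\mathbf P\Big(\sum a_j\xi_j^2\le\sum a_j-2|a|\sqrt p\Big)\le e^{-p}.$$
Take $a_j=\min(s_j,s_k)^2$, so that $|a|^2\le v^2/k$. Then $|W\zeta|^2\ge v/2$ with probability at least $1-e^{-p}$, and (4) follows.

### 5.3 Proof of Theorem 4

For $M\succeq0$, let $M^\flat=M-M\mathbf 1\mathbf 1^\top M/(\mathbf 1^\top M\mathbf 1)$, with $M^\flat=M$ if $M\mathbf 1=0$. Then $0\preceq M^\flat\preceq M$, $M^\flat\mathbf 1=0$ and $\operatorname{rank}(M-M^\flat)\le1$.

**Proof of the lower bound** Take $u=0$, $\mu=0$, and $\Gamma=I$ or $(1+n^{-1/2})I$. The Kullback divergence between the two samples is bounded, and the squared distance between the densities is at least $c/n$. Le Cam's method gives $\mathcal R_n\ge c/n$.

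For the main term we use the van Trees argument (Gill and Levit (1995)) conditionally on the data. This allows us to discard a random subspace on which the information is large.

Put $h=1/\lceil6/h_n\rceil$, $D=h^{-d}\ge6$ and $t=h^{2s+2}$. By (1), $nh^{2s}+\mathcal N(t)\le D/6$. Divide $[0,1]^d$ into $D$ cubes with corners $x_k$. Let $\psi_k=h^{s+1}\psi((\cdot-x_k)/h)$, where $\psi\in C_c^\infty((0,1)^d)$ is nonzero and small. Take $\mu=0$, $\Gamma=I$ and
$$u_\theta=\Big(\sum_k\theta_k\psi_k,0,\dots,0\Big),\qquad\theta\in[-1,1]^D.$$
These parameters belong to $\Theta$. Give $\theta$ the prior density proportional to $\prod_k(1-\theta_k^2)^3$.

Let $\Psi=(\psi_k(X_i))_{i,k}$, and let $X^1$ be the vector of first coordinates. As a function of $\theta$, the likelihood is proportional to
$$\exp\Big(-\frac12|X^1+\Psi\theta|^2_{\Sigma^{-1}}\Big)\prod_i\Big(1+\sum_k\theta_k\,\partial_1\psi_k(X_i)\Big).$$
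The posterior density $\pi$ and its gradient vanish on the boundary of the cube. Integration by parts and the Cauchy–Schwarz inequality give $\operatorname{Cov}(\theta\mid X)\succeq\mathcal J^{-1}$, where
$$\mathcal J=\mathbf E(-\nabla^2\log\pi\mid X)=\Psi^\top\Sigma^{-1}\Psi+\mathcal J'.$$
The matrix $\mathcal J'\succeq0$ comes from the prior and the Jacobians, and $\mathbf E\operatorname{tr}\mathcal J'\le C(D+nh^{2s})\le CD$.

Let $P$ project on the eigenvectors of $\Sigma$ with $\lambda_j>t$, and put $B=(\Sigma^{-1}P)^\flat$. Then
$$\operatorname{rank}(\Sigma^{-1}-B)\le2\mathcal N(t)+1\le D/2,\qquad\operatorname{tr}B\le2\mathcal N(t)/t.$$
Since $B\mathbf 1=0$ and $\sum_k\psi_k^2\le Ct$, formula (2), applied given $\theta$, yields $\mathbf E\operatorname{tr}(\Psi^\top B\Psi)\le C\mathcal N(t)\le CD$.

Choose orthonormal vectors $e_1,\dots,e_{\lceil D/2\rceil}$ in the kernel of $\Psi^\top(\Sigma^{-1}-B)\Psi$. Then
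$$\operatorname{tr}\mathcal J^{-1}\ge\sum_k\frac1{e_k^\top\mathcal Je_k}\ge\frac{D^2/4}{\operatorname{tr}(\Psi^\top B\Psi+\mathcal J')}.$$
By Jensen's inequality, every estimator of $\theta$ has Bayes quadratic risk at least $cD$.

Finally, on the $k$-th cube, $f_\theta=\partial_1\{\Phi(x_1+\theta_k\psi_k)\}\prod_{l\ge2}\varphi(x_l)$, where $x_l$ now denotes the $l$-th coordinate. Poincaré's inequality in the first coordinate gives $\|f_\theta-f_{\theta'}\|_2^2\ge ch^{2s+d}|\theta-\theta'|^2$. Replacing $\hat f$ by a nearest $f_\theta$ at most doubles its error. Hence $\mathcal R_n\ge ch^{2s}\ge ch_n^{2s}$.

**Proof of the upper bounds** A single correlation satisfies **(A3)**. It is therefore enough to attain $C(h_n^{2s}+1/n)$ under **(A3)**.

*Step 1: the estimator.* Take a compactly supported orthonormal wavelet basis of regularity greater than $s+1$, with the scaling functions included in level $0$. Let $\psi_{jk}$ be $2^{-jd/2}$ times the basis functions of level $j$ whose supports meet $[-L,L]^d$. There are at most $C2^{jd}$ of them. Set
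$$\mathcal V_J=\Big\{\sum_{j\le J}\sum_kc_{jk}\psi_{jk}:\ |c_{jk}|\le L'2^{-j(s+1)}\Big\},\qquad D=2^{Jd},\qquad\tau=2^{-J(s+1)}.$$
For a suitable constant $L'$, the projection $u_J^l$ of each coordinate $u^l$ belongs to $\mathcal V_J$, and
$$\|u^l-u_J^l\|_\infty\le C\tau,\qquad\|\nabla(u^l-u^l_J)\|_\infty\le C2^J\tau.$$
The sets $\mathcal V_J$ are uniformly bounded in $C^1$. We use only the levels with $2^J\ge n^{1/(2s+d)}$, for which
$$n\tau^2\le4^{-J}D.\tag{10}$$

Let $C_0$ and $C_1$ be large constants. Let $\Sigma'$ range over the correlation matrices of a $\tau^2$-net of $\mathcal C$. Denote by $\mathcal W_J$ the set of matrices
$$W=\big(\tau^2(\tau^2I+\Sigma')^{-1}\big)^\flat\quad\text{with}\quad m=\operatorname{tr}W\ge C_0D.$$
Only $O(\log n)$ of these sets are nonempty. Let $H=I^\flat$ be the centering matrix, so that $W\preceq H$.

Fix a coordinate $l$ and put $y_v=(X_i^l+v(X_i))_i$. For $W\in\mathcal W_J$, the function
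$$\theta\mapsto\min_{v\in\mathcal V_J}\big(|y_v|_W^2-\theta|y_v|_H^2\big)$$
is continuous, nonnegative at $0$ and nonpositive at $1$. Let $\hat\theta$ be its first zero in $[0,1]$, and let $\hat v$ be a measurable minimizer at $\hat\theta$. Call $W$ *accepted* if
$$\hat\theta\le C_1\tau^2\qquad\text{and}\qquad|Wy_{\hat v}|\le C_1\sqrt m\,\tau.$$

Suppose that every coordinate has an accepted matrix. Let $\hat u^l$ be the $\hat v$ of an accepted matrix of highest level. Let $\hat\mu$ and $\hat\Gamma$ be the empirical mean and covariance of the $X_i+\hat u(X_i)$, projected on the convex sets in **(A2)**. Define $\hat f$ by substituting these estimates into (5).

Otherwise, let $\hat f$ be the kernel estimator with bandwidth $n^{-1/(2s+d)}$ and a bounded, compactly supported kernel of order greater than $s$. By (2) and the usual bias bound, this kernel estimator has MISE at most $Cn^{-2s/(2s+d)}$.

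*Step 2: entropy.* Let $\mathcal F$ consist of the functions $\delta\circ T$ with
$$\delta=\lambda(v-u^l),\qquad v\in\mathcal V_J,\quad0\le\lambda\le1,\quad\|\delta\|_2\le\tau.$$
They vanish outside a fixed ball, and $\|\delta\circ T\|_2\asymp\|\delta\|_2$. Put $\kappa=d/(2s+2+d)$ and $p=\lceil(C_*+2)D^\kappa\rceil$. We claim that
$$\gamma\le C\sqrt D\,\tau.\tag{11}$$

By orthogonality, $\delta=w+\lambda(u^l_J-u^l)$ with $w\in2\mathcal V_J$ and $\|w\|_2\le\tau$. The second summand lies in a segment of length at most $C\tau$, so it suffices to treat $w$. First,
$$\|w\|_\infty\le C\sum_j\min(2^{-j(s+1)},2^{jd/2}\tau)\le C\tau D^{(1-\kappa)/2},$$
which bounds the second term of $\gamma$.

Next, fix $a\in(0,1)$ with $a>1-d/(2s+2)$. For $y>0$ and $\beta=y^{a-1}$, the number of $z\in\mathbb Z^K$ with $|z|^2\le Ky$ is at most
$$e^{\beta Ky}\Big(\sum_{k\in\mathbb Z}e^{-\beta k^2}\Big)^K\le\exp(CKy^a),$$
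because $\log\sum_ke^{-\beta k^2}\le C\beta^{-a/(1-a)}$.

Given $\varepsilon\le1$, let $J'\le J$ be the largest level with $2^{-J'(s+1)}\ge\varepsilon$. Drop the levels of $w$ above $J'$. Round the coefficients of level $j\le J'$ towards zero, with mesh $\varepsilon_j=\varepsilon(1+J'-j)^{-2}$. The uniform error is at most $C\varepsilon$. Since $\sum_kc_{jk}^2\le2^{jd}\tau^2$, the logarithm of the number of outcomes is at most
$$C\sum_{j\le J'}2^{jd}(\tau/\varepsilon_j)^{2a}\le CD\,(\tau/\varepsilon)^{2a}\min\{1,(\tau/\varepsilon)^{d/(s+1)}\}.$$
The square root of this bound has integral at most $C\sqrt D\,\tau$. This proves (11).

*Step 3: a good event.* Put $g_v=(v-u^l)\circ T$ and $r_v=\max(\tau,\|v-u^l\|_2)$. For the appropriate unit vector $\nu$,
$$y_v=\text{const}\cdot\mathbf 1+a_v\zeta+g_v^\perp,\qquad a_v=\Gamma_{ll}^{1/2}+(g_v)_1.$$
Here $|a_v|\le C$. For $v=u_J^l$ we also have $a_v\ge c$ and $r_v\le C\tau$.

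Apply Proposition 3 to $(\tau/r_v)g_v\in\mathcal F$, and note that $\log\operatorname{Card}\mathcal W_J\le C_*D^\kappa$. If $C_0$ is large, a union bound gives an event $\Omega_0$ of probability $1-O(n^{-2})$ with the following property. For all $l$, all $J$ with $\mathcal W_J\ne\emptyset$, all $M\in\mathcal W_J\cup\{H,I\}$ and all $v\in\mathcal V_J$,
$$cr_v^2-C\tau^2\le\frac{|g_v^\perp|_M^2}{\operatorname{tr}M}\le Cr_v^2,\qquad|\langle M\zeta,g_v^\perp\rangle|\le C\sqrt D\,r_v|M\zeta|,\qquad|\zeta|_M^2\le C\operatorname{tr}M.\tag{12}$$
By the Hanson–Wright inequality, we may also require $|\zeta|_H^2\ge n/2$. These constants do not depend on $C_0$ or $C_1$.

*Step 4: accepted matrices give accurate estimates.* Work on $\Omega_0$. Suppose that $W\in\mathcal W_J$ has $\hat\theta\le C_1\tau^2$, and put $\tilde W=W-\hat\theta H$. By (10), $\hat\theta n=o(m)$ and $\hat\theta|H\zeta|\le\sqrt m\,\tau$. In the identity
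$$y_v^\top\tilde Wy_v=a_v^2\,\zeta^\top\tilde W\zeta+2a_v\langle\tilde W\zeta,g_v^\perp\rangle+|g_v^\perp|_W^2-\hat\theta|g_v^\perp|_H^2,$$
the last term is therefore $o(mr_v^2)$. The second term is at most $Cmr_vb$ in absolute value, where $b=C_0^{-1/2}(\tau+|W\zeta|/\sqrt m)$.

The left side is nonnegative at $v=u_J^l$, so $\zeta^\top\tilde W\zeta\ge-Cm(\tau^2+\tau b)$. It vanishes at $\hat v$, so $r_{\hat v}^2\le C(\tau^2+r_{\hat v}b)$. Hence
$$r_{\hat v}\le C\Big(\tau+\frac{|W\zeta|}{\sqrt{C_0m}}\Big).\tag{13}$$
Also, by (12) and $W^2\preceq W$,
$$\big|Wy_{\hat v}-\Gamma_{ll}^{1/2}W\zeta\big|\le C\sqrt m\,r_{\hat v}.\tag{14}$$
If $W$ is accepted, (14) gives $|W\zeta|\le C\sqrt m\,(C_1\tau+r_{\hat v})$. For $C_0$ large, (13) then yields $r_{\hat v}\le CC_1\tau$.

*Step 5: a matrix of the right level is accepted.* Fix $K$ with $K^d\ge8C_0$, and suppose that
$$2Kh_n\le n^{-1/(2s+d)}.\tag{15}$$
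Then (1) gives $\mathcal N(h_n^{2s+2})\ge h_n^{-d}/2$. Choose $J$ with $Kh_n\le2^{-J}<2Kh_n$. Let $W$ correspond to the point of the net nearest to $\rho$. Since $\|\Sigma-\Sigma'\|\le\tau^2$,
$$\operatorname{tr}W\ge\tfrac12\mathcal N(\tau^2)-1\ge C_0D,\qquad W\preceq\tau^2\Sigma^{-1}.$$
Thus $W\in\mathcal W_J$, $\|W^{1/2}\Sigma^{1/2}\|\le\tau$ and $\|W\Sigma^{1/2}\|_F\le\sqrt m\,\tau$. By (6), we may include in $\Omega_0$ the bounds $|\zeta|_W\le C\sqrt n\,\tau$ and $|W\zeta|\le C\sqrt m\,\tau$.

For $v=u_J^l$ we then have $|y_v|_W^2\le Cn\tau^2$ and $|y_v|_H^2\ge cn$. Hence $\hat\theta\le C\tau^2$. By (13) and (14), $|Wy_{\hat v}|\le C\sqrt m\,\tau$. Neither constant depends on $C_1$. So, for $C_1$ large, $W$ is accepted for every coordinate.

*Step 6: the risk.* Suppose that $\Omega_0$ holds and that $\hat u^l$ comes from level $J$. Step 4 and Bernstein's inequality for wavelets give
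$$\|\hat u^l-u^l\|_2+\|\nabla(\hat u^l-u^l)\|_2\le C2^{-Js}.$$
By (12) with $M=I$, also $n^{-1}\sum_i(\hat u^l-u^l)^2(X_i)\le C\tau^2$.

Let $\hat J$ be the smallest of the $d$ selected levels. Before projection, $\hat\mu$ and $\hat\Gamma$ differ by at most $C2^{-\hat Js}$ from the empirical moments of $\mu+\Gamma^{1/2}Z_i$. The error $e_n$ of the latter satisfies $\mathbf E|e_n|^2\le C/n$, by (2). Formula (5) now gives
$$\|\hat f-f\|_2^2\le C\big(2^{-2\hat Js}+|e_n|^2\big).$$

If (15) holds, then on $\Omega_0$ the kernel estimator is not used and $2^{-\hat J}\le2Kh_n$. If (15) fails, both $2^{-2\hat Js}$ and the MISE of the kernel estimator are at most $Cn^{-2s/(2s+d)}\le Ch_n^{2s}$. The loss never exceeds $Cn$, so the complement of $\Omega_0$ contributes $O(1/n)$. This completes the proof.

### 5.4 Proofs of Corollary 5 and Example 6

The function $\mathcal N(t)$ increases and $\mathcal N(t)/t$ decreases. Multiplying $h$ by $\lambda\ge1$ thus multiplies the left side of (1) by a factor between $\lambda^d$ and $\lambda^{d+2s+2}$. Hence $h_n\asymp h$ if and only if that side is of order one at $h$. Taking $h=n^{-1/(2s+d)}$ gives the criterion.

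Each $\lambda_j$ is an average of $\hat\rho$, weighted by the squared modulus of the Fourier transform of a unit eigenvector. These weights sum to $n$. By convexity,
$$\mathcal N(t)\le\frac n{(2\pi)^N}\int\frac t{t+\hat\rho}\le\frac{n\,t^{s/(s+1)}}{(2\pi)^N}\int\hat\rho^{-s/(s+1)},\tag{16}$$
which gives the sufficient condition.

In (a), the eigenvalues are $1-\cos(\pi j/(n_1+1))$, $1\le j\le n_1$, each with multiplicity $n/n_1$. Hence $\mathcal N(t)\asymp n\min(\sqrt t,n_1t)$ for $t\le1$. The rates follow from (1).

In (b), the corollary applies if $2\beta\le N$. If $2\beta>N$, the first inequality in (16) gives $\mathcal N(t)\le Cnt^{N/(2\beta)}$. For the converse, let $\ell=\lceil t^{-1/(2\beta)}\rceil$ and assume $\ell\to\infty$ and $n/\ell^N\to\infty$. Take $cn/\ell^N$ disjoint translates of a smooth bump sampled on a cube of side $\ell$. On their span, difference operators of order $k$ have norm $O(\ell^{-k})$. With an integer $k\ge\beta$, Hölder's inequality in the frequency domain gives $y^\top\Sigma y\le Ct|y|^2$ on that span. Thus $\mathcal N(t)\asymp nt^{N/(2\beta)}$ in the range needed to solve (1).

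In (c), let $\ell$ be the side of the cube. Take $\psi\in C_c^\infty((0,1)^N)$ equal to $1$ on $[1/4,3/4]^N$. Consider the vectors $(\psi(j/\ell)e^{\mathrm i\langle\omega,j\rangle})_j$, where $\omega\in(2\pi/\lfloor\ell/2\rfloor)\mathbb Z^N$ lies in a fixed closed ball inside the open set. There are at least $cn$ of them, and they are orthogonal on a central subcube. On the support of $\hat\rho$, their Fourier transforms are $O(\ell^{-k})$ for every $k$. So $cn$ eigenvalues are smaller than any power of $1/n$, and $h_n\asymp n^{-1/d}$.

### 5.5 Proof of Theorem 7

For the lower bound, compare $G(x)=x$ and $G(x)=(1+n^{-1/2})x$ as in Section 5.3. The upper bound uses the small-ball method of Koltchinskii and Mendelson (2015).

*Step 1: the estimator of the shape.* Put $D=\lceil n^{1/4}\rceil$ and $\tau=D^{-3}$. For integers $|k|\le\sqrt D$, split $[k,k+1)$ into $\lceil D/(1+k^2)\rceil$ equal cells. Let $\mathcal S$ be the space of functions that are quadratic on each cell and vanish elsewhere. Its dimension is at most $CD$. The function $G_D\in\mathcal S$ formed from the Taylor polynomials of $G$ at the left endpoints satisfies $|G-G_D|\le C\tau(1+|x|)^7$ on $\mathbb R$. On the cells, $|G'-G_D'|\le CD\tau(1+|x|)^4$.

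Take $m=C_2D$ disjoint blocks of $3\ell$ consecutive indices, where $C_2$ is a large integer and $\ell=\lfloor n/(3m)\rfloor\asymp1/\tau$. Numbering the indices of block $b$ from $1$, put
$$S_b(v)=\sum_{j=1}^\ell w_j\{v(X_{2j})-v(X_{2j-1})\},\qquad w_j=\sqrt{\frac2{\ell+1}}\,\sin\frac{\pi j}{\ell+1}.$$
The linear forms $S_b$ are i.i.d., and $\sum w_j^2=1$. Let $\hat v$ minimize $\sum_bS_b(v)^2$ over $\mathcal S_1=\{v\in\mathcal S:v(1)-v(0)=1\}$.

Summation by parts shows that $S_b(G)$ is centered normal with variance $O(\ell^{-2})$. Also $S_b(G_D-G)$ is a sum of centered 1-dependent terms. By Rosenthal's inequality, every moment of $S_b(G_D)/\tau$ is bounded. Since $G_D/(G(1)-G(0))\in\mathcal S_1$, a second use of Rosenthal's inequality gives
$$\sum_bS_b(\hat v)^2\le Cm\tau^2\quad\text{with probability }1-O(n^{-2}).\tag{17}$$

*Step 2: norms on the cells.* Let $R=\sqrt{\log n}$. Let $U$ be the union of the cells that meet $\{|G|\le R\}$, and let $\|\cdot\|_U$ be the norm of $L^2(f\mathbf 1_U)$. On each cell of $U$, the density $f$ varies by a bounded factor. The probability of such a cell is at least $c(1+G^2)\varphi(G)/D\ge cR^2/\ell$.

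Write $v\in\mathcal S_1$ as $v=\alpha G+\beta+\delta$, with $\delta$ orthogonal to $1$ and $G$ in $L^2(f\mathbf 1_U)$. Put $\Delta=\|\delta\|_U$ and $r=\max(\Delta,\tau)$. We apply equivalence of norms for quadratics to $\delta+\alpha(G-G_D)$, cell by cell. This first gives $|\delta(0)|+|\delta(1)|\le C\sqrt D(\Delta+|\alpha|\tau)$. As $v(1)-v(0)=1$, it follows that $|\alpha|\tau\le Cr$. It then gives
$$\sup_U|\delta|\le\frac{C\sqrt\ell\,r}R,\qquad\|\delta'\|_U\le CDr,\qquad|\delta(0)|+|\delta(1)|\le C\sqrt D\,r,\tag{18}$$
with derivatives taken on each cell.

*Step 3: a small-ball bound.* Suppose that $\Delta\ge\tau$. Given the innovations of odd index in a block, the variables $V_j=v(X_{2j})-v(X_{2j-1})$ are independent. Let $V_j^s=V_j-V_j'$, where $V'_j$ uses an independent copy $\epsilon'_{2j}$ of $\epsilon_{2j}$. Then $V_j^s$ is the mixed difference of $v\circ G^{-1}$ at the four points
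$$(x+y)/\sqrt2,\qquad x\in\{\epsilon_{2j-1},\epsilon_{2j+1}\},\quad y\in\{\epsilon_{2j},\epsilon'_{2j}\}.$$
Mixed differences annihilate affine functions. So, on the event $E_j$ that all four points lie in $G(U)$, $V_j^s$ equals the mixed difference $V_j^*$ of $(\delta\mathbf 1_U)\circ G^{-1}$.

This last function has Gaussian $L^2$ norm $\Delta$ and no Hermite component of degree $0$ or $1$. Four pairs of the points have correlation $1/2$, and the other two pairs are independent. Mehler's formula gives $\mathbf E(V_j^*)^2\ge4\Delta^2-8\Delta^2/4=2\Delta^2$. Given one point in $G(U)$, the probability that another lies outside tends to $0$ uniformly. Hence $\mathbf E(V_j^*)^2\mathbf 1_{E_j^c}=o(\Delta^2)$, and $\mathbf E(V_j^s)^2\mathbf 1_{E_j}\ge\Delta^2$.

Fix a small $\eta>0$ and put $\lambda=\eta\Delta$. By (18), $|w_jV_j^s|\le C\Delta/R\le\lambda$ on $E_j$. Therefore
$$Q=\sum_j\mathbf E\big[\min\{1,(w_jV_j^s/\lambda)^2\}\bigm|\text{odd innovations}\big]$$
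has mean at least $\eta^{-2}$. Its terms are 1-dependent and lie in $[0,1]$, so $\operatorname{Var}Q\le3\,\mathbf EQ$ and $\mathbf P(Q<\eta^{-2}/2)\le12\eta^2$.

The inequality of Esseen (1968) states that, for independent $Y_j$ with symmetrizations $Y_j^s$,
$$\mathbf P\Big(\Big|\sum Y_j\Big|\le\lambda\Big)\le C\Big(\sum\mathbf E\min\{1,(Y^s_j/\lambda)^2\}\Big)^{-1/2}.$$
Applied conditionally, it gives $\mathbf P(|S_b(v)|\le\eta\Delta)\le C\eta\le1/2$.

The events $\{|S_b(v)|>\lambda\}$, for $v\in\mathcal S$ and $\lambda>0$, form a Vapnik–Chervonenkis class of dimension at most $CD$. For $C_2$ large, with probability at least $1-Ce^{-cm}$, every $v\in\mathcal S_1$ with $\Delta\ge\tau$ thus has $|S_b(v)|>\eta\Delta$ in at least $m/4$ blocks. Together with (17), this shows that $\hat v$ has $r\le C\tau$ with probability $1-O(n^{-2})$.

*Step 4: the density.* Let $F_n$ be the empirical distribution function. For $x=0,1$, let $\hat G_x$ be $\Phi^{-1}(F_n(x))$ clipped to $[-2L,2L]$. Put
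$$\hat G=\hat G_0+(\hat G_1-\hat G_0)(\hat v-\hat v(0)).$$
By (18), on the event $r\le C\tau$ we have $\hat G-G=e_0+e_1G+(\hat G_1-\hat G_0)\delta$, where
$$|e_0|+|e_1|\le C\big(|\hat G_0-G(0)|+|\hat G_1-G(1)|+n^{-1/2}\big).$$
The right side has second moment $O(1/n)$.

Let $\pi_n=\Phi(-R)$ and $\hat U=\{2\pi_n\le F_n\le1-2\pi_n\}$. Define $\hat f$ as the projection of $\varphi(\hat G)\hat G'\mathbf 1_{\hat U}$ on the ball of radius $\sqrt L$ in $L^2(\mathbb R)$, which contains $f$. Apply Bernstein's inequality to even and odd indices separately, and use (18). With probability $1-O(n^{-2})$,
$$\{3\pi_n\le\Phi(G)\le1-3\pi_n\}\subset\hat U\subset U\qquad\text{and}\qquad\sup_U|\hat G-G|\le1.$$
On this event, $\int_{\hat U^c}f^2\le C\varphi(R)^2\le C/n$. Moreover, on $\hat U$,
$$\big(\varphi(\hat G)\hat G'-f\big)^2\le Cf\,\big\{(\hat G-G)^2+(\hat G'-G')^2\big\}.$$
By (18), the integral of the right side is at most $C(e_0^2+e_1^2+D^2\tau^2)$, and $D^2\tau^2\le1/n$. The loss is bounded on the exceptional events. Hence the MISE is $O(1/n)$, uniformly over $\mathcal G$.
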